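# Two-Hop Testing Against Independence without the Markov Chain: The Optimal Exponent Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing against independence over a two-hop network with noiseless links. When the observations of the transmitter, the relay and the receiver form a Markov chain, the optimal type-II error exponent at the receiver is known to be a sum of two single-letter terms. We show that without the Markov chain it cannot be computed. No algorithm that is given a rational pmf and two rates approximates this exponent to within any fixed number of bits. The alphabets are finite, but they are part of the input and their sizes are not bounded. The result holds under expected and under maximum rate constraints, for every fixed rational type-I error threshold below one, and even when the transmitter's and the relay's observations are independent. Hence no finite-letter formula with computable cardinality bounds holds for all sources. The same construction shows that the distortion-rate function of the cascade multiterminal source coding problem of Cuff, Su and El Gamal is uncomputable.

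## I. Introduction

A sensor that cannot reach a decision center directly has to report through a relay, and the relay often has measurements of its own. It must then decide how to combine them with the message it has received. In distributed hypothesis testing, this choice is judged by the exponent of the missed-detection probability under a threshold on the false-alarm probability.

The best understood case is testing against independence, which Ahlswede and Csiszár [1] solved for one link. For two hops, Salehkalaibar, Wigger and Wang [2] gave a scheme for arbitrary sources. They proved it optimal when the observations form the Markov chain $X\to Y\to Z$, and in some further special cases. A strong converse under this chain appeared in [3]. Expected rate constraints were introduced in [4]. Hamad, Wigger and Sarkiss studied them for two hops [5] and then found the exponents region for any number of hops [6], again under the Markov chain. In these Markov results the relay passes on only its own decision and a description of its own observation, and the exponents of the hops add up. The optimal exponent for a general null hypothesis has remained open.

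In this paper we show that the general problem has no solution of this kind: the exponent cannot be approximated by any algorithm that works for all finite alphabets. We prove the same for cascade multiterminal source coding [7], where the two sources may be dependent, the distortion function is arbitrary, and the decoder has no side information.

The proof starts from the theorem of Bowen, Chapman, Lubotzky and Vidick [8], [9] that the best local statistics of finite tuples of permutations cannot be approximated. Uncomputability is known for other problems in information theory. Li [10] proved that network coding is undecidable when the network is part of the input. Recent results concern quantum capacity [11], where the reduction also starts from [8], [9], and relay, interference and Gaussian networks; see [12] and its references. Here the network is a fixed line of three terminals and the alternative is the product of the marginals.

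We construct sources for which a good transmitter pairs up blocks of its data across time and sends their sums. The relay is rewarded for short closed walks in the resulting graph, so designing a code amounts to choosing permutations. The pairs form a locally repairable code in the sense of [13]. Shirani and Pradhan [14] showed in other networks that short codes can beat single-letter ones. The main work is a converse showing that no code does appreciably better than a pairing. It uses the random-order proof of the Caro–Wei bound [15], Fourier-analytic linearity and dictatorship tests [16], and a sampling argument for submodular functions from [17].

*Notation:* Logarithms are binary, and bit-strings are added modulo 2. We write $\imath(A|B)=-\log P_{A|B}(A|B)$ and $\imath(A;B|C)=\imath(A|C)-\imath(A|B,C)$. Constants in $O(\cdot)$ depend only on the integers $g,d$ of Section III-A and can be computed from them.

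## II. System Model

A transmitter $\mathrm T_X$, a relay $\mathrm R_Y$ and a receiver $\mathrm R_Z$ observe sequences $X^n,Y^n,Z^n$ over finite alphabets, where

$$
\mathcal H=0:\ \text{i.i.d. } P_{XYZ},\qquad \mathcal H=1:\ \text{i.i.d. } P_XP_YP_Z .
$$

No Markov chain is assumed. The transmitter sends a bit-string $\mathsf M_1=\phi_1^{(n)}(X^n)$ to the relay, which sends $\mathsf M_2=\phi_2^{(n)}(\mathsf M_1,Y^n)$ to the receiver. Under $\mathcal H=0$ the messages satisfy the *expected* rate constraints

$$
\mathbb E[\operatorname{len}(\mathsf M_i)]\le nR_i,\qquad i=1,2. \tag{1}
$$

The receiver guesses $\mathcal H$ from $(\mathsf M_2,Z^n)$. Its error probabilities under $\mathcal H=0$ and $\mathcal H=1$ are $\alpha_{2,n}$ and $\beta_{2,n}$. In [5] the relay also makes a guess. This does not affect the receiver's largest exponent, because the relay may always guess 0.

**Definition 1.** For $\epsilon\in[0,1)$, let $\theta^*_{2,\epsilon}(R_1,R_2)$ be the supremum of $\liminf_n \frac1n\log\frac1{\beta_{2,n}}$ over all schemes satisfying (1) and $\limsup_n\alpha_{2,n}\le\epsilon$. Define $\theta^*_{2,\epsilon,\max}$ in the same way under the *maximum* rate constraints $\operatorname{len}(\mathsf M_i)\le nR_i$.

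**Definition 2.** In the cascade source coding problem [7], $(X^n,Y^n)$ is i.i.d. and the two messages satisfy maximum rate constraints. The receiver observes only $\mathsf M_2$ and outputs $V^n$. For a distortion function $\operatorname{dist}(x,y,v)$, let $D^*(R_1,R_2)$ be the infimum of all $D$ for which $\Pr[\sum_t \operatorname{dist}(X_t,Y_t,V_t)>nD]$ can be made to vanish as $n\to\infty$.

**Remark 1.** If $X\to Y\to Z$, then by [5], [6],

$$
\theta^*_{2,\epsilon}(R_1,R_2)=\max_{(1-\epsilon)I(U_1;X)\le R_1}I(U_1;Y)+\max_{(1-\epsilon)I(U_2;Y)\le R_2}I(U_2;Z),
$$

with maxima over $P_{U_1|X}$ and $P_{U_2|Y}$. For general $P_{XYZ}$, [2, Theorem 1] gives

$$
\theta^*_{2,\epsilon,\max}(R_1,R_2)\ge\max\, [I(U_0U_1;Y)+I(U_0U_2;Z)]. \tag{2}
$$

This maximum is over $P_{U_0U_1|X}P_{U_2|U_0U_1Y}$, with explicit cardinality bounds, subject to $I(U_0U_1;X)\le R_1$ and $I(U_0;X)+I(U_2;U_1Y|U_0)\le R_2$.

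## III. Sources, Coding and Decision Schemes

Subsection III-A states the uncomputable problem. Subsection III-B turns it into a cascade problem with an additive reward, and Subsection III-C turns that reward into a hypothesis test. Subsection III-D presents the scheme.

### A. Views of permutations

Fix integers $g\ge1$ and $d\ge2$. An *action* is a tuple of permutations $\pi_1,\dots,\pi_g$ of a finite set. The *view* of a point $t$ is a directed graph with root $t$. It has an edge $t'\to\pi_a(t')$ of type $a$ for every $a$ and every $t'$ that can be reached from $t$ in fewer than $d$ such steps. There are finitely many views up to isomorphism. They can be listed, because each occurs in an action on its own vertex set.

Given a rational weight $w(\Pi)\in[0,1]$ for each view $\Pi$, let $\operatorname{val}$ be the supremum, over all actions, of the average weight of the views of the points.

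**Lemma 1.** No algorithm, given $g,d,w$ and a rational $\delta>0$, approximates $\operatorname{val}$ to within $\delta$.

*Proof:* A subgroup test specifies finitely many words in a free group and a rational acceptance probability for each subset of these words. Its sofic value is the supremum, over finite actions, of the average acceptance probability of the set of words that fix a uniformly chosen point. By [8, Theorems 7.3 and 7.4] and [9, Theorem 2.31], no algorithm approximates the sofic value to a given accuracy.

Replace each inverse $a^{-1}$ by a new generator $\bar a$, and let $d\ge 2$ be at least the length of every word. The acceptance probability becomes a function $w_0$ of the view. So does the number $z$ of generators $a$ with $\pi_{\bar a}\pi_a(t)\ne t$. Let $b$ be the total length of the words. Replacing every $\pi_{\bar a}$ by $\pi_a^{-1}$ changes the average of $w_0$ by at most $b$ times the average of $z$. Hence the supremum of the average of $w_0-bz$ is the sofic value. Rescale these weights to $[0,1]$. ∎

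### B. A cascade problem

Number the edges of all views together as $1,\dots,\ell_0$. Within a view, give larger numbers to edges that leave vertices closer to the root. Choose an even integer $r\ge2$ and put

$$
m=2g,\quad \Lambda=2^{\ell_0+1},\quad \gamma=\frac1{3\Lambda},\quad L=6\Lambda\ell_0,\quad k=r^4,\quad \lambda=\frac1{2kr}.
$$

Choose a multiple $T\ge(kr)^3$ of $L$, and put $T'=5mT/\lambda$.

Each time position has $m$ *ports*, named $(a,+)$ and $(a,-)$ for $a=1,\dots,g$. A port holds $T$ bits, split into $L$ equal *lanes*. The size $|A|$ of a set of lanes is its cardinality divided by $L$. We identify a port with its lanes, so a port has size 1. Let $\mathcal U=(\mathbb F_2^T)^m$.

*States.* Independently, each port is *probed* with probability $1/k$, each port is *visible* with probability $1/8$, and the position is a *start* with probability $1/(kr)$. These indicators form the *state* of the position.

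*Roles.* A role makes each port either stay idle, *ask* on its first $\ell$ lanes, or *answer* on its first $\ell$ lanes, where $\ell$ may depend on the port. There are two kinds of roles.

- A *basic role* has $\ell=L$ at all ports that are not idle. It is allowed if its asking ports are exactly the probed ones. Its cost is $1/3$ per answering port. The allowed basic role without answers is the *default role*.
- There is one *view role* for each vertex $x$ of each view $\Pi$. An edge of type $a$ and number $\ell$ makes port $(a,+)$ ask on $\ell$ lanes if it leaves $x$, and makes port $(a,-)$ answer on $\ell$ lanes if it enters $x$. The role is allowed if no port is probed, all asking ports are visible, and, when $x$ is the root, the position is a start.

With $|\Pi|$ denoting the number of edges of $\Pi$, the cost of a view role is

$$
\gamma\Big(\sum_{\ell\text{ enters }x}2^\ell-\sum_{\ell\text{ leaves }x}2^\ell-\mathbf 1\{x\text{ is the root}\}\,8^{|\Pi|-\ell_0}w(\Pi)\Big). \tag{3}
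$$

Every vertex other than the root has an incoming edge whose number exceeds those of all its outgoing edges. Therefore every role $\rho$ satisfies

$$
\operatorname{cost}(\rho)\ge\tfrac13\#\{\text{ports answering on all lanes}\}+\gamma\,\#\{\text{other answering ports}\}-\tfrac13\mathbf 1\{\rho\text{ is a root role}\}. \tag{4}
$$

A *response* to a sequence of states gives each position an allowed role. It has a total cost, a set $A$ of asking lanes, and a set $B$ of answering lanes.

*Observations.* The transmitter observes $X=(S,K)$, with data $S\in\mathcal U$ and a key $K[u]\in\mathbb F_2^{T'}$ for every $u\in\mathcal U$. The relay's observation $\tilde Y$ contains the state and a pad $K'\in\mathcal U\times\mathbb F_2^{T'}$. Data, keys and pad are uniform, and they and the state are mutually independent. We use two versions.

- In the *masked version*, $\tilde Y$ also contains $S+Z'$, where $Z'\in\mathcal U$ is uniform and independent of the above. We put $\nu=0$.
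- In the *plain version*, $Z'=0$ and $\tilde Y$ also contains the data of all visible or probed ports. We put $\nu=1/8$.

*Reward.* Let $\mathcal V$ be the set of triples $v=(\rho,o,q)$, where $\rho$ is a role, $o\in\mathcal U$ and $q\in\mathcal U\times\mathbb F_2^{T'}$. The first component $u$ of $q+K'$ is the *index* of $v$. We call $v$ *valid* if

1. $q+K'=(u,K[u])$;
2. $\rho$ is allowed by the state;
3. $o$ equals $u+S+Z'$ on the asking lanes, $S+Z'$ on the answering lanes, and 0 elsewhere.

With $B_\rho$ the set of answering lanes of $\rho$, define

$$
\operatorname{rew}(X,\tilde Y,v)=\begin{cases}T\big(|B_\rho|-\operatorname{cost}(\rho)/(2r)\big)&\text{if $v$ is valid,}\\-2T'&\text{otherwise.}\end{cases}
$$

A valid $v$ has $|\operatorname{rew}|\le2mT$. The keys are so long that the transmitter can afford only one per position, and this commits the relay to the transmitter's choice of index.

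### C. The hypothesis test

Put $\kappa=1/(2|\mathcal V|)$ and $\log\Delta=8T'|\mathcal V|$. We need a finite group $\Gamma$ with subgroups $\Gamma_v$ of order $\Delta$, for $v\in\mathcal V$, that has the following property.

**(G)** A nonempty product of at most $\Delta^{1/\kappa}$ nonidentity elements of these subgroups, with consecutive factors from different subgroups, is never the identity.

To obtain it, take the free product of $|\mathcal V|$ cyclic groups of order $\Delta$, and let $\Gamma$ be the symmetric group on its reduced words of length at most $\Delta^{1/\kappa}$. Let the $v$-th factor act by left multiplication on those of its orbits that lie inside this set, and trivially elsewhere. A product as in (G) moves the empty word.

Start from the masked version. Let $G$ be uniform on $\Gamma$ and independent of everything else. Draw $J\in\mathcal V$ with conditional pmf

$$
p(j|x,\tilde y)=\frac1{|\mathcal V|}+\frac{\operatorname{rew}(x,\tilde y,j)-\overline{\operatorname{rew}}(x,\tilde y)}{\log\Delta}\ \in[\kappa,3\kappa], \tag{5}
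$$

where the bar denotes the average over $j\in\mathcal V$. The null hypothesis is the law of

$$
X=(S,K),\qquad Y=(\tilde Y,G),\qquad Z=(Z',J,\hat G),\quad\text{where }\hat G=G\Gamma_J. \tag{6}
$$

This pmf is rational, and $X$ and $Y$ are independent. The relay will express a choice $v$ by sending the coset $G\Gamma_v$.

### D. The coding and decision scheme

Fix an action on $\{1,\dots,n_0\}$ with average weight at least $\operatorname{val}-1/r$. In a block of $n_0$ positions, let $\sigma$ pair port $(a,+)$ of position $t$ with port $(a,-)$ of position $\pi_a(t)$. Distances between positions refer to the graph formed by these pairs.

$\mathrm T_X$: For each port $p$ it computes $W_p=S_p+S_{\sigma(p)}$. This defines $W_t\in\mathcal U$ at each position. Its block message is $\bar M_1=(W_t,K_t[W_t])_{t\le n_0}$.

$\mathrm R_Y$: It *serves* a start $t$ if there is no probed port and no other start within distance $2d$, and all ports from which the edges of the view of $t$ leave are visible. The positions in a served view play the corresponding view roles. All other positions play basic roles, in which an unprobed port answers exactly when its partner is probed.

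The relay forms the valid triples $V_t$ with these roles and with indices $W_t$. It can do so in the plain version too, because it knows the data at every asking port, and every answering port is the partner of an asking port. In the hypothesis test its block message is $\bar M_2=(V_t,G_t\Gamma_{V_t})_{t\le n_0}$.

This is repeated over many blocks. Both sequences of block messages are compressed by fixed-length codes at rates just above their entropies. An atypical sequence is replaced by a flag, which the relay passes on.

$\mathrm R_Z$: It declares $\mathcal H=1$ on seeing a flag. Otherwise it applies Stein's test to the pairs $(\bar M_2,Z^{n_0})$.

Under expected rate constraints we add the device of [4], [5]. On a set of sequences $x^n$ of probability just below $\epsilon$, both terminals send only a one-bit flag.

## IV. Results on the Exponent

Define the computable numbers

$$
c_\nu=\frac{1-\nu^2}2+\frac13,\qquad \Upsilon=\frac{\lambda T\gamma\,8^{-\ell_0}}r,\qquad \Phi_\nu=-(1+\lambda)T'-mT-\lambda mTc_\nu,
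$$

$$
\Theta=\kappa\log\frac{|\Gamma|}\Delta-\Big(1-\frac1{|\mathcal V|}\Big)\log\Delta-\mathbb E\,\overline{\operatorname{rew}}(X,\tilde Y).
$$

Below, $\mathrm{err}$ denotes a nonnegative quantity of size $O(1+\Upsilon/\log r)$.

**Theorem 1.** For the source (6),

$$
\Big|\sup_{R_1,R_2\ge0}\big[\theta^*_{2,\epsilon}\big((1-\epsilon)R_1,(1-\epsilon)R_2\big)-\lambda R_1-(1-\kappa)R_2\big]-\Theta-\Phi_0-\Upsilon\operatorname{val}\Big|\le\mathrm{err}. \tag{7}
$$

The same holds with $\theta^*_{2,\epsilon,\max}(R_1,R_2)$ as the first term in the brackets. For the plain version $(X,\tilde Y)$ with distortion $2mT-\operatorname{rew}$,

$$
\Big|\sup_{R_1,R_2\ge0}\big[2mT-D^*(R_1,R_2)-\lambda R_1-R_2\big]-\Phi_{1/8}-\Upsilon\operatorname{val}\Big|\le\mathrm{err}. \tag{8}
$$

*Proof:* Appendix A analyzes the scheme. The converse is proved in Appendices B and C. ∎

**Theorem 2.** Fix a rational $\epsilon\in[0,1)$ and any $c>0$. There is no algorithm that, given a rational pmf $P_{XYZ}$ on arbitrary finite alphabets and rational rates, outputs a number within $c$ of $\theta^*_{2,\epsilon}(R_1,R_2)$. There is not even an algorithm that outputs a sequence of rationals whose infimum is within $c$ of it. Both statements remain true if $X$ and $Y$ are required to be independent, and both hold for $\theta^*_{2,\epsilon,\max}$.

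*Proof:* Suppose an algorithm of the second kind exists, and take $c$ to be an integer. Given $g,d,w,\delta$, choose first $r$ and then $T$ so large that $\mathrm{err}+c+2\le\delta\Upsilon$.

The scheme that proves the lower bound in (7) has $R_1\le\log|\mathcal X|+1$ and $R_2\le\log(|\mathcal V||\Gamma|)+1$. The exponent is nondecreasing in the rates. So (7) remains true, with error $\mathrm{err}+2$, when the supremum is restricted to a computable finite set of integer pairs.

Running the algorithm on these pairs gives a computable sequence whose infimum is within $\delta$ of $\operatorname{val}$. Enumerating all actions gives a sequence that increases to $\operatorname{val}$. Run both until a term of the first is less than a term of the second plus $2\delta$. This must happen, and the latter term is then within $3\delta$ of $\operatorname{val}$. This contradicts Lemma 1. ∎

By a *finite-letter formula* we mean an algorithm that maps $(P_{XYZ},R_1,R_2)$ to a feasible maximization over a finite-dimensional simplex, with a computable continuous objective and finitely many weak inequalities between such functions. This covers the usual expressions with auxiliary variables, Markov constraints and computable cardinality bounds.

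**Corollary 1.** For rational $\epsilon\in[0,1)$, no finite-letter formula is within a constant of $\theta^*_{2,\epsilon}$, or of $\theta^*_{2,\epsilon,\max}$, for all sources and rates. In particular the gap in (2) is unbounded. It stays unbounded if (2) is applied to blocks of any fixed length.

*Proof:* By compactness, one can enumerate the rationals that exceed the value of such a maximization. Now apply Theorem 2. ∎

**Theorem 3.** There is no algorithm that approximates $D^*(R_1,R_2)$ to a given accuracy, given a rational pmf $P_{XY}$ and a rational distortion function on arbitrary finite alphabets, and rational rates.

*Proof:* Repeat the proof of Theorem 2 with (8) in place of (7). ∎

## V. Conclusion

Over two hops, testing against independence has a single-letter exponent under the Markov chain $X\to Y\to Z$ and an uncomputable one in general. Further exact results must therefore restrict the source. Our alphabets are very large, and the proof says nothing about binary or Gaussian sources. It also leaves open the order $X\to Z\to Y$ considered in [2], and cascade source coding with independent sources.

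## Appendix A: Analysis of the Scheme in Subsection III-D

Consider one block, with $N=mn_0$ ports. The costs (3) in a served view $\Pi$ sum to $-\gamma8^{|\Pi|-\ell_0}w(\Pi)$. A start with view $\Pi$ is served with probability $8^{-|\Pi|}(1-O(1/k))$. Hence

$$
k\,\mathbb E[\operatorname{cost}]\le\frac N3-\frac{n_0}r\gamma8^{-\ell_0}\big(\operatorname{val}-O(1/r)\big).
$$

Paired ports carry the same value of $W$, and in the plain version the relay knows it when both are visible. So in both versions

$$
H(\bar M_1|\tilde Y^{n_0})\le n_0T'+NT(1-\nu^2)/2 .
$$

On an asking lane of a port $p$, the string $o+Z'$ equals the data of $\sigma(p)$. That lane of $\sigma(p)$ is answering, unless both ports are probed. Describing the roles takes $O(n_0)$ bits. Thus

$$
H(V^{n_0}|Z'^{n_0})\le n_0(mT+T')+T\,\mathbb E|B|+NT/k^2+O(n_0).
$$

Since $1/(2r)=\lambda k$ and $1/k^2=2\lambda/r^3$, these bounds give

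$$
\sum_t\mathbb E\operatorname{rew}(X_t,\tilde Y_t,V_t)-\lambda H(\bar M_1|\tilde Y^{n_0})-H(V^{n_0}|Z'^{n_0})\ge n_0(\Phi_\nu+\Upsilon\operatorname{val}-\mathrm{err}). \tag{9}
$$

In the plain version, use Slepian–Wolf coding of $\bar M_1$ on the first link and almost lossless coding of $V^{n_0}$ on the second. This proves the lower bound in (8).

In the hypothesis test, $\bar M_2$ has the same law under both hypotheses, because $X$ and $Y$ are independent. By Stein's lemma, the exponent $I(\bar M_2;Z^{n_0})/n_0$ is achieved at all maximum rates above $H(\bar M_i)/n_0$. It is also achieved at all expected rates above $(1-\epsilon)H(\bar M_i)/n_0$.

Given $(\bar M_2,J_t)$, the coset $\hat G_t$ is determined if $J_t=V_t$, and it has at most $\Delta$ values otherwise. Therefore

$$
I(\bar M_2;Z^{n_0})\ge I(V^{n_0};Z'^{n_0})+n_0\log\frac{|\Gamma|}\Delta-\sum_t\Pr[J_t\ne V_t]\log\Delta .
$$

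Also $H(\bar M_2)\le H(V^{n_0})+n_0\log(|\Gamma|/\Delta)$. With (5) we obtain

$$
I(\bar M_2;Z^{n_0})-(1-\kappa)H(\bar M_2)\ge n_0\Theta+\sum_t\mathbb E\operatorname{rew}(X_t,\tilde Y_t,V_t)-H(V^{n_0}|Z'^{n_0}).
$$

In the masked version $H(\bar M_1)=H(\bar M_1|\tilde Y^{n_0})$, so (9) proves the lower bound in (7).

## Appendix B: Converse Proof to Theorem 1

The proof has three parts. The first bounds the reward in the cascade problem, using a lemma proved in Appendix C. The second extracts a code for that problem from any testing scheme. The third combines the two.

Let $N=mn$. We write $F\lesssim F'$ if $F\le F'+O(n)$ outside an event of probability $O(4^{-n})$. By Markov's inequality, every conditional pmf $q$ satisfies

$$
\imath(A|B)\lesssim-\log q(A|B). \tag{10}
$$

In particular, $\imath(A|B,B')\lesssim\imath(A|B)$.

### A. Constraints in the cascade problem

**Proposition 1.** Consider either version. Let $\Omega$ be a finite random variable whose conditional pmf given $(X^n,\tilde Y^n,Z'^n)$ is always within a factor $2^n$ of one fixed pmf. Let $\mathsf M_1$ be a function of $X^n$, and let $V^n$ be a function of $(\mathsf M_1,\tilde Y^n,\Omega)$. With probability tending to one,

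$$
\sum_t\operatorname{rew}(X_t,\tilde Y_t,V_t)-\lambda\,\imath(\mathsf M_1)-\imath(V^n|\Omega,Z'^n)\le n(\Phi_\nu+\Upsilon\operatorname{val}+\mathrm{err}). \tag{11}
$$

*Proof:* We work under the reference law in which $\Omega$ has the fixed pmf and is independent of the sources. This changes the left side of (11) by at most $2n$. Events of reference probability $O(4^{-n})$ have vanishing true probability. We write $S$ for the whole data sequence.

*1) The index chosen by the transmitter.* Let $\omega$ consist of the states, the pads, $Z'^n$ and $\Omega$. It is independent of $X^n$. The relay's outputs are functions of $(\mathsf M_1,S,\omega)$. At each position they name an index and guess the key with that index.

Run the relay also on $4^n$ independent copies of $\omega$. Let $W\in\mathcal U^n$ be the index sequence of the first copy with the largest number of correct guesses. By exchangeability, the actual run has more correct guesses than this copy with probability at most $4^{-n}$. Fix values of the copies for which this bound holds. Then $W$ is a function of $X^n$. Put $C=W+S$.

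Let $n_1$ count the positions at which the actual $V_t$ is invalid. Let $n_2$ count those at which it is valid but its index differs from $W_t$. Call the remaining positions *regular*. Outside the exceptional event, the actual run and the best copy together guess at least $n-n_1+n_2$ distinct keys correctly. We claim that

$$
\imath(\mathsf M_1|S)\gtrsim(n-n_1+n_2)T'. \tag{12}
$$

Fix $S$, $\omega$, one copy, and a set of positions for each of the two runs. A message value $\mathsf m$ then specifies guesses for some number $s(\mathsf m)$ of distinct keys. They are all correct with probability at most $2^{-s(\mathsf m)T'}$. The sum of these probabilities over all $\mathsf m$ with $\imath(\mathsf m|S)<s(\mathsf m)T'-6n$ is at most $2^{-6n}$. A union bound over the $16^n$ choices of the copy and the two sets proves (12).

*2) A set function.* Consider the following variables: $W$ as a whole, each lane of $S$, and each lane of $C$. For a collection $E$ of them, put $h(E)=\imath(E)/T$ and $h(E|E')=h(E,E')-h(E')$. The function $h$ is determined by $X^n$. Write $S_A$ and $C_A$ for the variables on a lane set $A$. Then:

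- **(H1)** $h$ is monotone, $h(S_B)=|B|$, and $h(E,W,S_A)=h(E,W,C_A)$.
- **(H2)** $h(E\cup E')+h(E\cap E')\le h(E)+h(E')+\tau N$.
- **(H3)** $h(C_A,S_B|E)\le|A|+|B|+\tau N$.

Property (H1) always holds. There are $2^{O(n)}$ instances of (H2) and (H3), and each fails with probability at most $2^{-\tau NT}$ by Markov's inequality. So all of them hold outside an event of probability $O(4^{-n})$, for some $\tau=O(1/T)$.

Put $e(A,B)=h(C_A|S_B)$. For a state sequence, define

$$
\Psi=\min_{\text{responses}}\big[\operatorname{cost}+2r\,e(A,B)\big],\qquad I_{\mathcal K}=N-|\mathcal K|-h(S|W,S_{\mathcal K}).
$$

Here $\mathcal K$ is empty in the masked version and is the set of visible ports in the plain version.

*3) The first link.* We have

$$
\imath(\mathsf M_1)\gtrsim\imath(\mathsf M_1|\tilde Y^n,\Omega)=\imath(\mathsf M_1|S)+\imath(S|\tilde Y^n,\Omega)-\imath(S|\mathsf M_1,\tilde Y^n,\Omega).
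$$

The middle term on the right is at least $T(N-|\mathcal K|-n_3)$, where $n_3$ counts the probed ports. The last term is at most

$$
\imath(W|\mathsf M_1,\tilde Y^n,\Omega)+\imath(S|W,\mathsf M_1,\tilde Y^n,\Omega)\lesssim(n_1+n_2)mT+T\,h(S|W,S_{\mathcal K}).
$$

This follows from (10), because $W$ differs from the relay's index sequence in at most $n_1+n_2$ positions. With (12),

$$
\imath(\mathsf M_1)\gtrsim(n-n_1+n_2)T'+T(I_{\mathcal K}-n_3)-(n_1+n_2)mT. \tag{13}
$$

*4) The second link.* Keep the relay's roles at the regular positions and use default roles elsewhere. This is a response; denote its lane sets by $A,B$. Let $A^\circ$ be the part of $A$ at regular positions.

Fix $V^n$, $Z'^n$ and the division of the positions into the three kinds. This determines $(C_{A^\circ},S_B)$. Given $X^n$, it also determines the pad at each regular position, and it leaves $|\mathcal U|$ possible pads at each other valid position. The pads, $X^n$ and $(\Omega,Z'^n)$ are independent, and there are $3^n$ divisions. Hence

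$$
\begin{aligned}
\imath(V^n|\Omega,Z'^n)&\gtrsim T\,h(C_{A^\circ},S_B)+(n-n_1)T'+(n-n_1-n_2)mT\\
&\gtrsim T\big(|B|+e(A,B)\big)+(n-n_1)T'+(n-2n_1-2n_2)mT,
\end{aligned}\tag{14}
$$

where the second step uses (H3).

*5) Summing up.* The total reward is at most $T(|B|-\operatorname{cost}/(2r))+2mTn_2-2T'n_1$. Combine this with (13) and (14). Since $\lambda T'=5mT$ and $T'\ge10mT$, the coefficients of $n_1$ and $n_2$ are nonpositive. So the left side of (11) is

$$
\lesssim-\lambda T\,(I_{\mathcal K}+k\Psi-n_3)-n\big((1+\lambda)T'+mT\big). \tag{15}
$$

Fix $X^n$ satisfying (H1)–(H3). The states are independent of $X^n$ under both laws. Appendix C proves the following bound on the average over the states.

**Lemma 2.** If $h$ satisfies (H1)–(H3) with $\tau=O((kr)^{-3})$, then

$$
\mathbb E[I_{\mathcal K}+k\Psi]\ge c_\nu N-\frac nr\Big(\gamma8^{-\ell_0}\operatorname{val}+O(1/\log r)\Big).
$$

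It remains to pass from the mean to a typical value. If the states change at $s$ positions, a response can be repaired with default roles there. So $F=I_{\mathcal K}+k\Psi-n_3$ changes by at most $bs+O(kr\tau N)$, for some $b$ that does not depend on $n$.

Hence $F$ is within $O(kr\tau N)$ of the function $y\mapsto\min_{y'}[F(y')+b\,d_{\mathrm H}(y,y')]$, which is $b$-Lipschitz in the Hamming distance $d_{\mathrm H}$. By McDiarmid's inequality, $F\ge\mathbb EF-O(N/r^2)$ with probability tending to one. As $\mathbb En_3=N/k$, Lemma 2 and (15) give (11). ∎

### B. Constraints based on the receiver's observation

**Lemma 3.** Let $Q$ be a pmf on $\Gamma$. There are functions $v:\Gamma\to\mathcal V$, $u_j:\Gamma\to[0,\log\Delta]$ and $b_j\ge0$, for $j\in\mathcal V$, such that $\mathbb E_Q2^{b_j}\le3$ and, whenever $Q(x)>0$,

$$
\log\frac{Q(x\Gamma_j)}{Q(x)}\le u_j(x)+b_j(x),\qquad \sum_jp_ju_j(x)+\kappa\log Q(x)\le(p_{v(x)}-\kappa)\log\Delta .
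$$

The second inequality holds for every pmf $p$ on $\mathcal V$ with all $p_j\ge\kappa$.

*Proof:* Call $x$ heavy if $Q(x)\ge\Delta^{-1/\kappa}$, and light otherwise. Join each heavy $x$ to the vertices $(j,x\Gamma_j)$, $j\in\mathcal V$. There are at most $\Delta^{1/\kappa}$ heavy elements, so by (G) this bipartite graph is a forest. Root each tree at a coset, and let $(v(x),x\Gamma_{v(x)})$ be the parent of $x$. For each $j$, the map $x\mapsto x\Gamma_j$ is then injective on the heavy $x$ with $v(x)\ne j$.

For heavy $x$, put $u_j(x)=\mathbf 1\{j=v(x)\}\min\{-\log Q(x),\log\Delta\}$. For light $x$, put $u_j(x)=\log\Delta$ and choose $v(x)$ arbitrarily. The second inequality follows in both cases.

Let $b_j$ be the positive part of $\log(Q(x\Gamma_j)/Q(x))-u_j(x)$. Then $\mathbb E_Q2^{b_j}$ is at most 1 plus the sum of $Q(x\Gamma_j)2^{-u_j(x)}$ over the $x$ with $b_j(x)>0$. The $x$ with $u_j(x)=\log\Delta$ contribute at most 1, since cosets have $\Delta$ elements. The heavy $x$ with $v(x)\ne j$ contribute at most 1, by injectivity. All remaining $x$ have $b_j(x)=0$. ∎

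Consider any scheme for the source (6), under $\mathcal H=0$. Put $\Omega=(G^n,J^n)$ and $\mathcal F_t=(\mathsf M_2,G^t,J^t)$. Apply Lemma 3 to the conditional pmf $Q_t$ of $G_t$ given $\mathcal F_{t-1}$, and set $V_t=v(G_t)$. Then $V^n$ is a function of $(\mathsf M_2,\Omega)$, and by (5) Proposition 1 applies to it.

Because $G^n$ is independent of $(Z'^n,J^n)$, we have $\imath(Z'^n|J^n,\hat G^n)=\imath(Z'^n|\Omega)$. Thus (10) and the chain rule give

$$
\begin{aligned}
\imath(\mathsf M_2;Z^n)&\lesssim\imath(\mathsf M_2;J^n,\hat G^n)+\imath(\mathsf M_2;Z'^n|\Omega),\\
\imath(\mathsf M_2)&\ge\imath(\mathsf M_2;\Omega)+\imath(\mathsf M_2;Z'^n|\Omega)+\imath(V^n|\Omega,Z'^n).
\end{aligned}
$$

Each of the last two terms is $\lesssim n\log|\mathcal V|$, and $\kappa\log|\mathcal V|\le1$. Therefore

$$
\imath(\mathsf M_2;Z^n)-(1-\kappa)\imath(\mathsf M_2)\lesssim\imath(\mathsf M_2;J^n,\hat G^n)-(1-\kappa)\imath(\mathsf M_2;\Omega)-\imath(V^n|\Omega,Z'^n). \tag{16}
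$$

Given $(X^n,Y^n,J^{t-1})$, the variable $J_t$ has the pmf (5), whose values lie in $[\kappa,3\kappa]$. Consequently

$$
\imath(\mathsf M_2;\Omega)\ge\sum_t\log\big(|\Gamma|Q_t(G_t)\big)-n\log3,\qquad \imath(\mathsf M_2;J^n,\hat G^n)\lesssim\sum_t\log\frac{|\Gamma|Q_t(\hat G_t)}\Delta .
$$

The second bound also uses Markov's inequality for

$$
\prod_t\frac{P(J_t,\hat G_t|\mathsf M_2,J^{t-1},\hat G^{t-1})}{P(J_t,\hat G_t|\mathcal F_{t-1})},
$$

whose expectation is at most 1.

Now use the functions of Lemma 3 belonging to $Q_t$. We have $\mathbb E[2^{b_{J_t}(G_t)}|\mathcal F_{t-1}]\le9/2$, so $\sum_tb_{J_t}(G_t)\lesssim0$. By Azuma's inequality, with probability tending to one,

$$
\sum_tu_{J_t}(G_t)\le n+\sum_t\sum_jp(j|X_t,\tilde Y_t)u_j(G_t).
$$

Lemma 3 then yields

$$
\sum_t\big[\log Q_t(\hat G_t)-(1-\kappa)\log Q_t(G_t)\big]\le\sum_t\big(p(V_t|X_t,\tilde Y_t)-\kappa\big)\log\Delta+O(n).
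$$

Insert (5) and apply the law of large numbers to $\overline{\operatorname{rew}}$. The first two terms on the right of (16) are together at most $n\Theta+\sum_t\operatorname{rew}(X_t,\tilde Y_t,V_t)+O(n)$. By Proposition 1, with probability tending to one,

$$
\imath(\mathsf M_2;Z^n)-\lambda\,\imath(\mathsf M_1)-(1-\kappa)\imath(\mathsf M_2)\le n(\Theta+\Phi_0+\Upsilon\operatorname{val}+\mathrm{err}). \tag{17}
$$

### C. Combining the constraints

By (1), $\operatorname{len}(\mathsf M_i)\le n^2$ with probability tending to one. Apply (10) to the pmf that is uniform on these lengths and, given the length, uniform on strings. This shows that (17) remains true with $\operatorname{len}(\mathsf M_i)$ in place of $\imath(\mathsf M_i)$.

Under $\mathcal H=1$, the pair $(\mathsf M_2,Z^n)$ has the product of its null marginals. Suppose the scheme has an exponent larger than $\theta$. Then

$$
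\Pr\big[\text{receiver declares }0,\ \imath(\mathsf M_2;Z^n)\le n\theta\,\big|\,\mathcal H=0\big]\le2^{n\theta}\beta_{2,n}\to0 .
$$

Hence, with probability at least $1-\epsilon-o(1)$,

$$
\lambda\operatorname{len}(\mathsf M_1)+(1-\kappa)\operatorname{len}(\mathsf M_2)\ge n(\theta-\Theta-\Phi_0-\Upsilon\operatorname{val}-\mathrm{err}).
$$

This proves the upper bound in (7) under maximum rate constraints. Taking expectations proves it under expected rate constraints.

For (8), apply Proposition 1 to the plain version with constant $\Omega$, and use $\imath(\mathsf M_1)\lesssim nR_1$ and $\imath(V^n)\lesssim nR_2$. ∎

## Appendix C: Proof of Lemma 2

The function $h$ is fixed, and we put $I=\mathbb EI_{\mathcal K}$. Each inequality below uses (H2) and (H3) $O(kr)$ times. The resulting errors are $O(N/r^2)$, and we omit terms of this size. The function $e$ is nonnegative, is nondecreasing in $A$, and satisfies

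$$
\begin{gathered}
e(A\cup A',B\cup B')+e(A\cap A',B\cap B')\le e(A,B)+e(A',B'),\\
e(A,B')\le e(A,B)+|B\setminus B'|.
\end{gathered}\tag{18}
$$

### A. A first lower bound

We couple $kr$ state sequences, called *rounds*. They are indexed by $(i,j)$ with $1\le i\le k$ and $1\le j\le r$, and the rounds with the same $i$ form *row* $i$.

Put each port independently into one of the classes $A_1,\dots,A_k$, uniformly. The ports of $A_i$ are the probed ones in row $i$. Make each position a start in one independent, uniformly chosen round. Use the same visible ports in all rounds. Every round then has the law of the state sequence.

In each round choose a minimizing response by a fixed rule. Let $e_{\rm tot}$ be the sum of their values $e(A,B)$. Then

$$
k\,\mathbb E\Psi=\mathbb E\Big[\frac1r\sum_{i,j}\operatorname{cost}_{ij}+2e_{\rm tot}\Big]. \tag{19}
$$

We use the following notation.

- $B_i$ is the set of ports that answer on all lanes in every round of row $i$. It is disjoint from $A_i$.
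- $B_i'$ is the set of the other ports that answer in every round of row $i$.
- $m_q$ is the number of rows $i$ with $q\in B_i$.
- $z_q$ is the number of rounds $(i,j)$ in which $q$ answers although $q\notin B_i\cup B'_i$.

Intersect the responses in row $i$. A port of $B'_i$ keeps a lane set of size at most $\ell_0/L=\gamma/2$. So by (18), the numbers $e_i=e(A_i,B_i)$ satisfy

$$
\sum_ie_i\le e_{\rm tot}+\frac\gamma2\sum_i|B'_i|. \tag{20}
$$

Give the classes independent uniform times $x_i\in[0,1]$, and let $\mathcal K_x$ be the union of the classes with time below $x$. Given the times, ports belong to $\mathcal K_x$ independently, with a probability that differs from $x$ by at most $k^{-1/2}=r^{-2}$ on average. By (H1)–(H3), we may therefore compute $I$ with $\mathcal K_\nu$ in place of $\mathcal K$.

To bound $h(S|W,S_{\mathcal K_\nu})$, go through the classes with $x_i>\nu$ in order of time. Reveal first $S_{B_i}$ and then $S_{A_i}$. The first step costs at most the number of newly revealed ports. The second costs at most $e_i$, by (H1) and (H2).

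A port $q$ is first revealed in a second step if its own class has a time $x>\nu$ and none of the $m_q$ classes with $q\in B_i$ has a time in $(\nu,x)$. This has probability $\varphi(m_q)$, where $\varphi(s)=\int_\nu^1x^s\,dx$. Hence

$$
I\ge\mathbb E\Big[\sum_q\varphi(m_q)-\sum_ie_i\Big].
$$

The function $\varphi$ is convex, with $\varphi(0)-\varphi(1)\ge49/128$ and $\varphi(1)-\varphi(2)\le1/6$. Thus $\varphi(s)+s/3\ge c_\nu+|s-1|/24$ for all integers $s\ge0$. With (20),

$$
I+\mathbb E\Big[\sum_i\big(\tfrac13|B_i|+\gamma|B'_i|\big)+2e_{\rm tot}\Big]\ge c_\nu N+\mathbb E\Big[\sum_q\frac{|m_q-1|}{24}+\frac\gamma2\sum_i|B'_i|+e_{\rm tot}\Big]. \tag{21}
$$

By (4),

$$
\frac1r\sum_{i,j}\operatorname{cost}_{ij}\ge\sum_i\big(\tfrac13|B_i|+\gamma|B'_i|\big)+\frac\gamma r\sum_qz_q-\frac n{3r}.
$$

We may assume $I+k\mathbb E\Psi\le c_\nu N$, since otherwise the lemma holds. Then (19)–(21) give

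$$
\begin{gathered}
\mathbb E\Big[\sum_q|m_q-1|+\sum_i(|B'_i|+e_i)+e_{\rm tot}\Big]=O(N/r),\\
\mathbb E\sum_qz_q=O(N),\qquad I\le\frac{1-\nu^2}2N+O(N/r).
\end{gathered}\tag{22}
$$

### B. The sequence $C$ depends on almost all of the data

Put $\xi_i=h(S_{B_i}|C,S_{\mathcal K_{x_i}})$. By the chain rule, (H1) and (H2),

$$
h(S|W,S_{\mathcal K_\nu})\le\sum_{i:\,x_i>\nu}h(C_{A_i}|S_{\mathcal K_{x_i}})\le\sum_{i:\,x_i>\nu}\big(|B_i\setminus\mathcal K_{x_i}|+e_i-\xi_i\big).
$$

By (22), the left side has mean $(1-\nu)N-I\ge(1-\nu)^2N/2-O(N/r)$. The terms $|B_i\setminus\mathcal K_{x_i}|$ have total mean $\frac12(1-\nu)^2\,\mathbb E\sum_i|B_i|$. Therefore $\mathbb E\sum_i\mathbf 1\{x_i>\nu\}\xi_i=O(N/r)$.

The event $1/8<x_i<1/4$ has probability $1/8$ and is independent of the pair $(B_i,\mathcal K_{1/4}\setminus A_i)$. On this event, $\xi_i\ge h(S_{B_i}|C,S_{\mathcal K_{1/4}\setminus A_i})$. Also, the sets $B_i$ cover all but $O(N/r)$ ports on average. Summing over $i$ gives

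$$
\mathbb E\,h(S|C,S_{\mathcal L})=O(N/r), \tag{23}
$$

where $\mathcal L$ contains each port independently with probability $1/4$.

For every port set $B$ we have $h(C|S_B)\ge N-|B\cup\mathcal L|-h(S|C,S_{\mathcal L})$. Averaging over $\mathcal L$,

$$
h(C|S_B)\ge\tfrac34(N-|B|)-O(N/r). \tag{24}
$$

### C. Extracting a bijection of the ports

For a port set $A$, let $B(A)$ be a port set minimizing $2e(A,B)+|B|$. The union of $A_1,\dots,A_{k/2}$ is a uniformly random set $A$. Compare $B(A)$ with the union of $B_1,\dots,B_{k/2}$. The rows are identically distributed, so (18) and (22) give

$$
\mathbb E[2e(A,B(A))+|B(A)|]\le N/2+O(N/r).
$$

Applying (24) to $B(A)\cup B(A^c)$ gives $\mathbb E[\frac43e(A,B(A))+|B(A)|]\ge N/2-O(N/r)$. Hence

$$
\mathbb E\,e(A,B(A))=O(N/r),\qquad\mathbb E|B(A)|\le N/2+O(N/r). \tag{25}
$$

Represent $A$ by a vector $y\in\{\pm1\}^N$, with $y_p=1$ if $p\in A$. Put $f_q(y)=1$ if $q\in B(A)$ and $f_q(y)=-1$ otherwise. Let $\mu_q=\mathbb Ef_q$, so that $\sum_q\mu_q\le O(N/r)$.

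Suppose that $y,y',y''$ are each uniform and that the three sets always cover all ports. By (18), (24) and (25),

$$
\sum_q\Pr[f_q(y)=f_q(y')=f_q(y'')=-1]=O(N/r). \tag{26}
$$

We use two such triples. In both, $y$ and $y'$ are independent.

First take $y''_p=y_py'_p$. In terms of the Fourier coefficients of $f_q$, the probability in (26) is

$$
\tfrac18\Big(1-3\mu_q+3\mu_q^2-\sum_E\hat f_q(E)^3\Big).
$$

Let $E_q$ maximize $\hat f_q(E)$ over nonempty sets $E$. By Parseval's identity, the sum of cubes is at most $\mu_q^2+\max\{0,\hat f_q(E_q)\}$. It follows that

$$
\sum_q\Pr\Big[f_q(y)\ne\prod_{p\in E_q}y_p\Big]=O(N/r).
$$

Next let $y''_p$ be $-y_p$ or $-y'_p$, chosen by independent fair coins. For the parity on $E_q$, the probability in (26) is $\frac18(1+2(-\frac12)^{|E_q|})$. This is at least $3/32$ unless $|E_q|=1$. So all but $O(N/r)$ of the sets $E_q$ are singletons.

We obtain a map $\psi$ from ports to ports with $\mathbb E|B(A)\,\triangle\,\psi^{-1}(A)|=O(N/r)$. By (18) and (25), $\mathbb E\,e(A,\psi^{-1}(A))=O(N/r)$.

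Any fixed port set $E$ equals $(A\cap A^*)\cup(A^c\cap A^{*c})$, where $A^*=A\triangle E^c$. All four of these sets are uniform. So (18) gives

$$
e(E,\psi^{-1}(E))=O(N/r)\quad\text{for every port set }E. \tag{27}
$$

Let $E$ now be the set of ports with at least two preimages. By (24), (H3), and (27) for $E^c$,

$$
\tfrac34|\psi^{-1}(E)|\le|E|+O(N/r)\le\tfrac12|\psi^{-1}(E)|+O(N/r).
$$

Thus $\psi$ becomes a bijection after $O(N/r)$ changes. Let $\sigma$ be the inverse of that bijection. It depends only on $h$, and $e(E,\sigma E)=O(N/r)$ for every port set $E$.

Apply this bound to $E=\sigma^{-1}(\mathcal L^c)$ and to its complement. With (23), it gives first $\mathbb E\,h(C_E)\ge\mathbb E|\mathcal L^c|-O(N/r)$, and then $\mathbb E\,h(S_{\mathcal L^c}|C)=O(N/r)$. Two disjoint sets, each distributed as $\mathcal L$, have complements that cover all ports. So $h(S|C)=O(N/r)$, and $h(C)\ge N-O(N/r)$.

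Finally, let $A,B$ be arbitrary lane sets, and write $A[p]$ for the lanes of $A$ in port $p$. Put $E=\{p:|A[p]|\le|B[\sigma p]|\}$. Then

$$
h(C_{E^c},S_{\sigma E})\ge h(C)-e(E,\sigma E)\ge N-O(N/r).
$$

This collection has total size $N$. Delete from it the lanes of $C$ outside $A$ and the lanes of $S$ outside $B$. By (H3) and monotonicity,

$$
e(A,B)\ge\sum_p\big(|A[p]|-|B[\sigma p]|\big)^+-O(N/r). \tag{28}
$$

### D. Most ports follow the bijection in all rounds

Call a port $p$ *faulty* if in some round it asks on more lanes than $\sigma p$ answers on. We claim that the expected number of faulty ports is $O(N/\log r)$.

Fix the rounds. Toss a fair coin for every row and for every round, and select a round if both of its coins show heads. Apply (28) to the union of the selected responses. By (18), the left side is at most $e_{\rm tot}$.

Let $p$ be faulty in round $(i,j)$, and suppose that $q=\sigma p$ lies in none of the sets $B'_{i'}$. Note that $q\notin B_i$. With probability at least $2^{-2-m_q-z_q}$, round $(i,j)$ is selected and no other round in which $q$ answers is selected. In that case $p$ contributes at least $1/L$ to the sum in (28).

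So at most $4L\sqrt r\,(e_{\rm tot}+O(N/r))$ such ports have $m_q+z_q\le\frac12\log r$. By (22), this bound has mean $O(N/\sqrt r)$. Also by (22), on average only $O(N/\log r)$ ports $q$ have $m_q+z_q>\frac12\log r$ or lie in some $B'_{i'}$. This proves the claim.

### E. Reading off the views

Put $\pi_a(t)=t'$ whenever $\sigma$ maps port $(a,+)$ of $t$ to port $(a,-)$ of $t'$. Complete these partial injections to permutations of $\{1,\dots,n\}$. Let $\Pi_t$ be the view of $t$. Let $\chi_t$ indicate that all ports from which its edges leave are visible. The action does not depend on the states, so $\mathbb E\chi_t=8^{-|\Pi_t|}$.

Join the positions of $p$ and $\sigma p$ for every port $p$. This graph has degree at most $2m$. Let $(i,j)$ be the round in which $t$ is a start. Call $t$ *clean* if the following hold within distance $2\Lambda$ of $t$:

- no port is probed in this round, and no other position is a start in it;
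- every port $q$ is not faulty, has $m_q=1$, and lies in no $B'_{i'}$.

By (22) and Subsection D, the expected number of positions that are not clean is $O(n/\log r)$.

Suppose that a clean $t$ plays the root role of a view $\Pi$ in its round. Let $\mathcal T$ be the set of positions reached from $t$ in at most $\Lambda$ steps. Here a step goes from a position at which a port $p$ asks to the position of $\sigma p$. The sets $\mathcal T$ of different clean starts in one round are disjoint.

No port $q$ in $\mathcal T$ belongs to $B_i\cup B_i'$. Indeed, $\sigma^{-1}q$ is not faulty and lies in a class $i'\ne i$. Hence $q\in B_{i'}$, and $m_q=1$.

We claim that the roles in $\mathcal T$ have total cost at least

$$
-\gamma\,8^{|\Pi_t|-\ell_0}\,w(\Pi_t)\,\chi_t. \tag{29}
$$

Every position of $\mathcal T$ other than $t$ answers, and none of them plays a root role. If one of them plays a basic role, or if there are at least $\Lambda$ of them, then the total cost is nonnegative by (4).

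Otherwise $\mathcal T$ is closed under steps and contains only view roles. Then $\sigma$ maps its asking ports injectively to its answering ports, and each image uses at least as many lanes. If this map is not a bijection that preserves the number of lanes, then by (3) the total cost is at least $\gamma(2-1)>0$.

In the remaining case, recall that each number $\ell$ belongs to exactly one edge of one view. So the two ends of any edge are played equally often in $\mathcal T$. Views are connected, and $t$ is the only position with a root role. Hence every vertex of $\Pi$ is played exactly once, and no other role occurs. An edge of type $a$ in $\Pi$ corresponds to a step of $\pi_a$, so $\Pi=\Pi_t$. The roles are allowed, so $\chi_t=1$. The costs (3) then sum to (29), which proves the claim.

Use (29) on the sets $\mathcal T$ and (4) at all other positions. This gives

$$
\frac1r\sum_{i,j}\operatorname{cost}_{ij}\ge\sum_i\big(\tfrac13|B_i|+\gamma|B'_i|\big)-\frac\gamma r\sum_t8^{|\Pi_t|-\ell_0}w(\Pi_t)\chi_t-\frac{\#\{t\text{ not clean}\}}{3r}.
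$$

Take expectations, and use (19), (21) and $\sum_tw(\Pi_t)\le n\operatorname{val}$. This proves Lemma 2. ∎
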